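# Newton-Krylov dogleg methods at nonisolated solutions of index one: quadratic convergence under an error bound, and the sharp forcing threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brown and Saad proved that a dogleg trust region method on subspaces, with suitable forcing terms, converges quadratically to any limit point at which the Jacobian is nonsingular. This paper extends their theorem to nonisolated solutions of a $C^2$ system $F(u)=0$, with no regularization and no symmetry of the Jacobian. The subspaces come from unrestarted GMRES, stopped as soon as the residual test is met. We assume a local error bound and a Jacobian of index one at the solution. The index condition is not needed for LSQR subspaces. We find an explicit constant $c_*$ such that forcing terms $\eta_n=c\|F(u_n)\|$ with $c>c_*$ give quadratic convergence. The constant is sharp: for $c<c_*$, GMRES applied to a quadratic normal form of the problem cannot meet its tolerance at points arbitrarily close to the solution. An example shows that below $c_*$ the iterates can also be well defined and fail to converge.

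**Keywords:** Nonlinear systems; Krylov subspace methods; Inexact Newton methods; Trust region techniques; Nonisolated solutions; Error bounds.

**AMS (MOS) Subject Classification:** 65H10.

## 1 Introduction

In [4], Brown and Saad developed a convergence theory for Newton iterations whose steps are drawn from a subspace. Their main result, Theorem 4.4 of that paper, needs Jacobians with bounded condition numbers, and its rates need a nonsingular Jacobian at the limit. This excludes every problem whose solutions are not isolated, as happens in the presence of a continuous symmetry or a conservation law. Our aim is to extend the theorem to such problems without changing the method.

Consider the system
$$F(u)=0, \tag{1.1}$$
where $F:\mathbf R^N\to\mathbf R^N$ is twice continuously differentiable throughout the paper. Put $J=F'$, $f=\frac12\|F\|^2$ and $g=\nabla f=J^TF$. Norms are Euclidean, and the subscripts $n$ and $*$ denote evaluation at $u_n$ and $u_*$. An inexact Newton method [6] of projection type selects its step from a subspace $K_n$ for which
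$$\min_{p\in K_n}\|F_n+J_np\|\le\eta_n\|F_n\|. \tag{1.2}$$

Near a nonsingular root, the forcing term $\eta_n$ may be as small as one likes. Near a nonisolated root, $J_n$ has tiny singular values, and too accurate a solve may be impossible or may produce a long step. We determine how much accuracy is safe. Under an error bound and an index condition, there is an explicit constant $c_*$ such that the conclusions of [4] hold for unrestarted GMRES subspaces whenever $\liminf\eta_n/\|F_n\|>c_*$. This leaves room for $\eta_n=O(\|F_n\|)$, and hence for quadratic convergence. We also show that $c_*$ cannot be lowered.

The global theory of [4] was generalized by Eisenstat and Walker [7] and by Pawlowski, Simonis, Walker and Shadid [12]. Their fast convergence results still concern nonsingular roots. Fast convergence under an error bound is known for methods that regularize the Newton equations or the trust region subproblem [3, 8, 10, 15], and for Newton's method with the Jacobian truncated to a prescribed rank [17]. GMRES for singular linear systems was studied by Brown and Walker [5], where the index condition appears; see also [11]. Hanke [9] used early termination of the inner iteration to stabilize Newton's method for ill-posed problems.

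The closest work is that of Rebjock and Boumal [14]. For minimization under the Polyak-Łojasiewicz condition, they prove that trust regions with truncated conjugate gradients converge with order $1+\theta$ when the forcing term is the power $\theta\in(0,1)$ of the gradient norm. A MINRES linesearch method for nonisolated minima is analyzed in [16]. We take from [14] the idea that the inner iteration stops before it resolves the small eigenvalues. That analysis rests on orthogonal polynomials for symmetric matrices and does not give quadratic convergence. Ours follows limits of subspaces, allows nonsymmetric Jacobians, and reaches $\theta=1$ with the exact constant.

Section 2 defines the subspaces, the regularity conditions and $c_*$. Section 3 bounds the Jacobian from below on the Krylov subspace, and Section 4 gives the main theorem. Applications and sharpness are treated in Section 5, and Section 6 concludes.

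## 2 Newton-Krylov methods at singular points

In this section we describe the subspaces and the conditions that will replace nonsingularity. Arithmetic and Jacobian-vector products are exact.

### 2.1 The subspaces

Let $P(u)$ be an $N\times N$ matrix depending continuously on $u$, used as a right preconditioner, and put $A=JP$. At a point $u$ with $F=F(u)\ne0$, define $L_0=\{0\}$ and
$$L_m=\operatorname{span}\{F,AF,\dots,A^{m-1}F\},\qquad \rho_m=\min_{p\in PL_m}\|F+Jp\|=\operatorname{dist}(F,AL_m).$$
The choice $P=I$ gives unrestarted GMRES with zero initial guess. The choice $P=J^T$ gives the subspaces of LSQR.

For $\eta\in[0,1)$, let $m(u,\eta)$ be the least $m$ with $\rho_m\le\eta\|F\|$, or $\infty$ if there is none. When it is finite, put
$$K(u,\eta)=PL_{m(u,\eta)}.$$
For any nonzero subspace $K$ we write
$$\sigma(J,K)=\min\{\|Jv\|: v\in K,\ \|v\|=1\}.$$
Note that $\sigma(J,K(u,\eta))>0$ even if $J$ is singular. Indeed, $\rho_m<\rho_{m-1}$ at $m=m(u,\eta)$. The Krylov sequence $AL_1\subset AL_2\subset\cdots$ is therefore still growing at that step, so $\dim AL_m=m$.

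### 2.2 Regular points and the threshold

Let $R$ be the range of $J_*$. We call $u_*$ *K-regular* if the following two conditions hold.

**(R1)** For every $\epsilon>0$, we have $\operatorname{dist}(F(u),R)\le\epsilon\|F(u)\|$ on a neighborhood of $u_*$.

**(R2)** $A_*$ is one-to-one on $R$.

A K-regular point is not assumed to be a root. If $F(u_*)\neq0$, then (R1) says only that $F(u_*)\in R$. At a root, (R1) is equivalent to the usual local error bound
$$\operatorname{dist}(u,F^{-1}(0))=O(\|F(u)\|)\quad\text{as }u\to u_*, \tag{2.1}$$
as we check after Lemma 3.1. For $P=I$, condition (R2) says that $J_*$ has index at most one, that is, $\operatorname{rank}J_*^2=\operatorname{rank}J_*$. For $P=J^T$ it always holds.

Let $Z=\ker A_*$ and $T=P_*R$. By (R2), $A_*R=R$ and $\mathbf R^N=R\oplus Z$, and $J_*$ maps $T$ isomorphically onto $R$. Let $\Pi$ be the projector onto $Z$ along $R$. For $b\in R$, let $h(b)$ be the solution in $T$ of $J_*h=b$, and put
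$$z(b)=\tfrac12\Pi F''(u_*)[h(b),h(b)],\qquad C(b)=\operatorname{span}\{b,A_*b,A_*^2b,\dots\}\subset R.$$
Condition (R2) gives $A_*C(b)=C(b)$, and so $h(b)\in P_*C(b)$.

The *threshold* at a K-regular root is
$$c_*=\sup_{b\in R,\ \|b\|=1}\operatorname{dist}\big(z(b),C(b)\big)<\infty. \tag{2.2}$$
We set $c_*=0$ if $F(u_*)\ne0$ or $R=\{0\}$.

## 3 Conditioning results for Krylov subspaces

We first compute the component in $Z$ of the residual of a good step.

**Lemma 3.1** *Let $u_*$ be a K-regular root. Then (2.1) holds. Moreover, consider a sequence of points $u\to u_*$ and of vectors $p$ such that, with $d=\|F(u)\|>0$,*
$$F(u)/d\to b\in R,\qquad p/d\to-h(b).$$
*Then $r=F(u)+J(u)p$ satisfies*
$$\Pi r=-d^2z(b)+o(d^2+\|r\|). \tag{3.1}$$

**Proof:** By (R1), for each $\epsilon>0$ there is an open ball about $u_*$ on which
$$\|\Pi F\|\le\epsilon\|F\|. \tag{3.2}$$
Since $J_*:T\to R$ is invertible, the implicit function theorem gives $e=e(u)\in T$, tending to $0$ as $u\to u_*$, with $(I-\Pi)F(u-e)=0$. By (3.2) with $\epsilon<1$, the point $\bar u=u-e$ is a root. Hence $F(u)=J_*e+o(\|e\|)$. This gives $\|e\|=O(\|F(u)\|)$, which proves (2.1). Along the given sequence it also gives $e/d\to h(b)$.

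Apply (3.2) at $\bar u+tv$, divide by $t$, and let $t\downarrow0$. The result is $\|\Pi J(\bar u)v\|\le\epsilon\|J(\bar u)v\|$. Since $\|J(u)-J(\bar u)\|=O(d)$, we have, uniformly in $v$,
$$\|\Pi J(u)v\|\le o(1)\|J(u)v\|+O(d)\|v\|. \tag{3.3}$$

Take $v=p+e$, which is $o(d)$. Expanding $0=F(u-e)$ about $u$ gives
$$r=J(u)v-\tfrac12F''(u_*)[e,e]+o(d^2). \tag{3.4}$$
Thus $J(u)v=r+O(d^2)$, and (3.3) yields $\Pi J(u)v=o(d^2+\|r\|)$. Applying $\Pi$ to (3.4) proves (3.1). □

Taking $P=J^T$ in the lemma shows that (R1) alone implies (2.1) at a root. Conversely, if $\bar u$ is a root nearest to $u$, then $F(u)=J_*(u-\bar u)+o(\|u-\bar u\|)$, so (2.1) implies (R1). Closely related consequences of the error bound are due to Behling and Iusem [2].

The next result replaces the bound on $\operatorname{cond}_2(J)$ used in [4]. Convergence of subspaces will mean convergence of their orthogonal projectors.

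**Theorem 3.2** *Let $u_*$ be K-regular and let $c>c_*$. There are $\mu>0$ and a neighborhood $U$ of $u_*$ such that*
$$m(u,\eta)\le\operatorname{rank}J_*\qquad\text{and}\qquad\sigma\big(J(u),K(u,\eta)\big)\ge\mu$$
*whenever $u\in U$, $F(u)\ne0$ and $c\|F(u)\|\le\eta<1$.*

**Proof:** We show by induction on $k\ge0$ that there are $\mu_k>0$ and a neighborhood $U_k$ of $u_*$ such that
$$\dim L_k=k,\qquad\|Ax\|\ge\mu_k\|x\|\quad\text{for all }x\in L_k, \tag{3.5}$$
at every $u\in U_k$ with $d=\|F(u)\|>0$ and $\rho_{k-1}>cd^2$. For $k=0$ the last condition is omitted, and the claim is trivial.

Assume the claim for $k$, and consider points of $U_k$ with $\rho_k>cd^2>0$. The residual norms are nonincreasing, so (3.5) holds there. Let $x\in L_k$ minimize $\|F+Ax\|$, and put $r=F+Ax$. Then
$$L_{k+1}=\operatorname{span}\{r\}\oplus AL_k \tag{3.6}$$
is an orthogonal sum of dimension $k+1$.

If the claim fails for $k+1$, there is a sequence of such points $u\to u_*$, with unit vectors $w\in L_{k+1}$, along which $Aw\to0$. Passing to a subsequence, we may assume that
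$$F/d\to b,\quad w\to\hat w,\quad r/\rho_k\to\hat r,\quad d^2/\rho_k\to t,\quad L_k\to L.$$
Here $b\in R$ by (R1), $\hat w\in Z$, and $0\le t\le1/c$. By (3.5), $A_*$ is one-to-one on $L$. Hence $AL_k$ converges to $W=A_*L\subset R$, and $\hat r$ is a unit vector orthogonal to $W$.

Let $j=\dim C(b)$. The vectors $b,\dots,A_*^{j-1}b$ are independent, so
$$L_l\to\operatorname{span}\{b,\dots,A_*^{l-1}b\}\subset R\qquad(1\le l\le j). \tag{3.7}$$
If $k+1\le j$, this puts the unit vector $\hat w$ in $R\cap Z=\{0\}$, which is impossible. Therefore $k\ge j$, and both $L$ and $W$ contain $C(b)$. In particular,
$$cd<\rho_k/d\to\operatorname{dist}(b,W)=0.$$
Since $c>0$, it follows that $u_*$ is a root.

Because $\|Ax\|\le d$, the vectors $x/d$ are bounded by (3.5). Each of their limit points lies in $L$ and solves $A_*\hat x=-b$. This equation has a solution in $C(b)$ and at most one solution in $L$. Consequently $Px/d\to-h(b)$. Lemma 3.1 now applies, and division of (3.1) by $\rho_k$ gives
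$$\Pi\hat r=-t\,z(b).$$

By (3.6), $\hat w=a\hat r+w'$ with $w'\in W$, and $a\ne0$ because $W\cap Z=\{0\}$. Applying $\Pi$ gives $\hat w=-at\,z(b)$. Hence
$$|a|=\operatorname{dist}(\hat w,W)=|a|\,t\operatorname{dist}(z(b),W)\le|a|\,t\operatorname{dist}(z(b),C(b))\le|a|\,\frac{c_*}{c}<|a|.$$
This contradiction completes the induction.

Now let $\nu=\operatorname{rank}J_*$. Any subspace of dimension $\nu+1$ contains a unit vector $x\in Z$, and for this vector $\|Ax\|\le\|A-A_*\|$. Thus (3.5) is impossible for $k=\nu+1$ when $u$ is close to $u_*$. It follows that $\rho_\nu\le cd^2\le\eta d$ there, so $m=m(u,\eta)\le\nu$.

Finally, $\rho_{m-1}>\eta d\ge cd^2$, so (3.5) holds with $k=m$. If $\beta_P>0$ bounds $\|P\|$ near $u_*$, then $\|JPx\|\ge(\mu_m/\beta_P)\|Px\|$ on $L_m$. Take $\mu=\min_{k\le\nu}\mu_k/\beta_P$. □

## 4 Convergence results for the trust region method

We recall the algorithm and the theorem of [4] in Section 4.1, and give the extension in Section 4.2.

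### 4.1 The dogleg method on general subspaces

Suppose that $K_n$ satisfies (1.2) and that $\sigma_n=\sigma(J_n,K_n)>0$. Let $s_n$ be the minimizer in (1.2), and put $\kappa_n=\|J_n\|/\sigma_n$.

The dogleg curve of the model $\frac12\|F_n+J_np\|^2$ on $K_n$ runs from $0$ through the Cauchy point in $K_n$ to $s_n$. Let $p_n(\tau)$ be its point of norm $\min\{\tau,\|s_n\|\}$, so that $p_n(\tau)=s_n$ for $\tau\ge\|s_n\|$. Put
$$\operatorname{pred}_n(\tau)=f_n-\tfrac12\|F_n+J_np_n(\tau)\|^2,\qquad\operatorname{ared}_n(\tau)=f_n-f(u_n+p_n(\tau)),$$
and $q_n(\tau)=\operatorname{ared}_n(\tau)/\operatorname{pred}_n(\tau)$.

**Algorithm 4.1: Subspace Dogleg Algorithm**

1. Choose $\eta_{\max},\gamma_1,\alpha_1,\alpha_2\in(0,1)$ and $u_1$. Set $n=1$.
2. Stop if $F_n=0$. Otherwise choose $\eta_n\in[0,\eta_{\max}]$ and a subspace $K_n$ satisfying (1.2) and $\sigma_n>0$.
3. Find $\tau_n>0$ with $q_n(\tau_n)\ge\alpha_1$ such that, if $n\ge2$, one of the following holds:
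   - (a) $\tau_n\ge\tau_{n-1}$ or $\tau_n\ge\|s_{n-1}\|$;
   - (b) for some $\tau\in(0,\tau_n/\gamma_1]$, either $q_n(\tau)<\alpha_2$ or $q_{n-1}(\tau)<\alpha_2$.
4. Set $p_n=p_n(\tau_n)$ and $u_{n+1}=u_n+p_n$. Increase $n$ and go to Step 2.

This is Algorithm 4.2 of [4], except that $J_n$ may be singular. When $\alpha_1\le\alpha_2$, Step 3 can always be completed by repeatedly multiplying $\tau_{n-1}$ by $\gamma_1$, since $q_n(\tau)\to1$ as $\tau\to0$. The following is Theorem 4.4 of [4], quoted only for comparison.

**Theorem 4.1** *Suppose that $\nabla^2f$ is bounded on $\mathbf R^N$, and that the numbers $\|J_n|_{K_n}\|$ and $\operatorname{cond}_2(J_n)$ are bounded. Then $g_n\to0$. If also $\nabla^2f$ is Lipschitz continuous and $u_*$ is a limit point with $J_*$ nonsingular, then $F(u_*)=0$. In that case $u_n\to u_*$ superlinearly if $\eta_n\to0$, and quadratically if $\eta_n=O(\|F_n\|)$.*

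The predicted reduction can be bounded using $\kappa_n$ in place of $\operatorname{cond}_2(J_n)$.

**Lemma 4.2** *With $\omega=(1-\eta_{\max}^2)^{1/2}$, we have*
$$\frac{\omega\|F_n\|}{\|J_n\|}\le\|s_n\|\le\frac{\|F_n\|}{\sigma_n},\qquad\operatorname{pred}_n(\tau)\ge\frac{\omega\sigma_n}{2\kappa_n^2}\|F_n\|\,\|p_n(\tau)\|. \tag{4.1}$$

**Proof:** Drop the subscript $n$. Since $F+Js$ is orthogonal to $Js$, we have $\omega\|F\|\le\|Js\|\le\|F\|$. This gives the bounds on $\|s\|$.

Let $\hat g$ be the orthogonal projection of $g$ onto $K$. Then $-\hat g^Ts=\|Js\|^2$, so $\|\hat g\|\ge\sigma\|Js\|$. Thus $\|\hat g\|\ge\omega\sigma\|F\|$ and $\|\hat g\|\ge\sigma^2\|s\|$. Powell's inequality for the dogleg step [13], stated as Lemma 4.2 in [4], gives
$$\operatorname{pred}(\tau)\ge\tfrac12\|\hat g\|\min\{\tau,\|\hat g\|/\|J\|^2\}\ge\tfrac12\omega\sigma\|F\|\min\{\tau,\|s\|/\kappa^2\}.$$
The result follows because $\kappa\ge1$. □

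### 4.2 Convergence at singular limit points

We can now state the main result. All rates are Q-rates.

**Theorem 4.3** *Let $F$ be twice continuously differentiable, and let $\{u_n\}$ be generated by Algorithm 4.1. In (i) and (ii), assume that the sequence is infinite.*

*(i) If $g$ is uniformly continuous on $\mathbf R^N$ and $\{\kappa_n\}$ is bounded, then $g_n\to0$.*

*(ii) Let $u_*$ be a limit point of $\{u_n\}$. Assume either that $J_*$ is nonsingular, or that $u_*$ is K-regular, $K_n=K(u_n,\eta_n)$ for all $n$, and*
$$\liminf_{n\to\infty}\frac{\eta_n}{\|F_n\|}>c_*. \tag{4.2}$$
*Then $F(u_*)=0$, $u_n\to u_*$ and $\sum\|p_n\|<\infty$. If $\eta_n\to0$, then $p_n=s_n$ for all large $n$, and*
$$\|u_{n+1}-u_*\|=O\big(\eta_n\|u_n-u_*\|+\|u_n-u_*\|^2\big). \tag{4.3}$$
*In that case the convergence is superlinear, and it is quadratic if $\eta_n=O(\|F_n\|)$.*

*(iii) Let $u_*$ be a K-regular root and let $c>c_*$. Run the algorithm with $K_n=K(u_n,\eta_n)$ and $\eta_n\ge\min\{\eta_{\max},c\|F_n\|\}$. Every neighborhood $U$ of $u_*$ contains a neighborhood $U'$ with the following property. Once an iterate lies in $U'$, every inner iteration meets its tolerance within $\operatorname{rank}J_*$ steps, and the iterates remain in $U$. If the sequence is infinite, it converges to a root in $U$, and the conclusions of (ii) hold at that root.*

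The proof is given in the appendix. Since $\kappa_n\le\operatorname{cond}_2(J_n)$, part (i) and the nonsingular case of (ii) contain Theorem 4.1. These two statements are close to results in [7, 12]. The new assertions are the singular case of (ii) and part (iii). They assume nothing about the conditioning of $J_n$ or about the lengths of the steps.

## 5 Applications and sharpness

In this section we specialize the main theorem and then examine its hypotheses.

### 5.1 Particular methods

Let $u_*$ be a root satisfying the error bound (2.1).

For Newton-GMRES, Theorem 4.3 applies when $J_*$ has index at most one. Whatever the index, it applies for almost every constant preconditioner $P$. Indeed, the determinant of $J_*P$ on $R$ is a polynomial in $P$ that does not vanish at $P=J_*^T$.

For LSQR subspaces the error bound alone suffices. Here $Z=R^\perp$, and
$$c_*=\tfrac12\max\{\operatorname{dist}(F''(u_*)[h,h],R):\ h\perp\ker J_*,\ \|J_*h\|=1\}.$$
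This is half the largest normal curvature of the surface $F(u_*+T)$ at the origin, the quantity underlying the intrinsic curvature of Bates and Watts [1].

If the singularity is due entirely to linear conservation laws, so that all values of $F$ lie in $R$, then $c_*=0$.

When $c_*$ is unknown, one may take
$$\eta_n=\min\{\eta_{\max},\ \|F_n\|\log(2+1/\|F_n\|)\}.$$
This choice satisfies (4.2) at every K-regular limit point. By (4.3), the errors $e_n=\|u_n-u_*\|$ then obey $e_{n+1}=O(e_n^2\log(1/e_n))$.

### 5.2 Sharpness of the hypotheses

Neither regularity condition can be omitted from Theorem 3.2. If (R2) fails, choose $0\ne b\in R$ with $A_*b=0$. For the linear map $F(u)=J_*(u-u_*)$ with $P=P_*$, the inner iteration makes no progress wherever $F(u)$ is a nonzero multiple of $b$. This is the familiar breakdown of GMRES on singular systems [5]. As for (R1), suppose that the conclusion of Theorem 3.2 holds at a root. The proof of Theorem 4.3(iii) then produces a root within $O(\|F(u)\|)$ of every nearby $u$, so (2.1) holds.

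We next show that, for any $J_*$ and $z$, the threshold is the best constant depending on these data.

**Proposition 5.1** *Let $P=I$, let $u_*=0$ be a K-regular root, and let $0\le c<c_*$. The quadratic map*
$$\tilde F(u)=J_*u+\tfrac12\Pi F''(0)[(I-\Pi)u,(I-\Pi)u]$$
*has a K-regular root at $0$, with the same $J_*$, $z$ and $c_*$. For this map, $m(u,c\|\tilde F(u)\|)=\infty$ at points $u$ arbitrarily close to $0$.*

**Proof:** The linear term lies in $R$ and has norm comparable to $\|(I-\Pi)u\|$, so (R1) holds. The remaining statements about the root are immediate.

Choose a unit vector $b\in R$ with $\operatorname{dist}(z(b),C(b))>c$, and write $h,z,C$ for $h(b),z(b),C(b)$. At $u=th$, the Jacobian $\tilde J$ annihilates $Z$ and maps $C\oplus Z$ into itself. Also $\tilde F=tb+t^2z\in C\oplus Z$. Hence $\tilde JL_m\subset\tilde JC$ for every $m$.

Now $\tilde F=\tilde J\,(th)-t^2z$ with $h\in C$, and $\tilde JC\to C$ as $t\to0$. Therefore, uniformly in $m$,
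$$\rho_m\ge t^2\operatorname{dist}(z,\tilde JC)=t^2\big(\operatorname{dist}(z,C)+o(1)\big).$$
Since $\|\tilde F\|^2=t^2(1+o(1))$, this exceeds $c\|\tilde F\|^2$ for small $t>0$. □

In two broad cases, $c_*$ is the exact threshold in Theorem 3.2 for each individual $F$.

**Theorem 5.2** *Let $u_*$ be a K-regular root and let $0\le c<c_*$. Assume that either*

*(a) $Z=R^\perp$, or*

*(b) $P_*$ is nonsingular and the eigenvalues of $A_*$ on $R$ are distinct.*

*Then there is no neighborhood of $u_*$ on which, for $F(u)\ne0$ and $\eta=c\|F(u)\|$, the index $m(u,\eta)$ is always finite and $\sigma(J(u),K(u,\eta))$ is bounded away from zero.*

**Proof:** Suppose there is such a neighborhood, and take $u_*=0$. Choose a unit vector $b\in R$ with $\operatorname{dist}(z(b),C(b))>c$, and let $j=\dim C(b)$. Along any sequence $u\to0$ with $F/d\to b$, where $d=\|F(u)\|$, relation (3.7) holds. By (R2), $AL_l\to\operatorname{span}\{A_*b,\dots,A_*^lb\}$ for $l\le j$. For $l<j$ this limit does not contain $b$. Hence eventually $m(u,\eta)\ge j$.

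(a) Take $u=th(b)$ with $t\downarrow0$. Since $K(u,\eta)\supset PL_j$, this subspace contains vectors $p$ with $p/d\to-h(b)$. Its minimizer $s$ satisfies $J(s-p)=o(d)$, so $s-p=o(d)$ by our supposition. Lemma 3.1 gives $\Pi(F+Js)=-d^2z(b)+o(d^2)$. As $\Pi$ is orthogonal and $\|F+Js\|\le cd^2$, we obtain $\|z(b)\|\le c$. This contradicts the choice of $b$.

(b) Consider real polynomials $\pi$ of degree at most $j$ with $\pi(0)=1$. Let $\pi_0$ be the one with $\pi_0(A_*)b=0$. For $y\in R$ and $t>0$, put
$$\Phi_t(y,\pi)=t^{-1}(I-\Pi)\,\pi\big(A(th(y))\big)\,F(th(y))\in R.$$
As $t\to0$, these continuous maps converge locally uniformly to $\Phi_0(y,\pi)=\pi(A_*)y$.

The derivative of $\Phi_0$ at its zero $(b,\pi_0)$ has range $\pi_0(A_*)R+C(b)$. Since the eigenvalues are distinct, $C(b)$ is the kernel of $\pi_0(A_*)$ on $R$ and is complementary to its range. The derivative is therefore onto. Restrict to an affine subspace through $(b,\pi_0)$ on which it is invertible. By the Brouwer degree, $\Phi_t$ has zeros $(y_t,\pi_t)\to(b,\pi_0)$.

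At $u=th(y_t)$ we have $F/d\to b$, and the vector $w=\pi_t(A)F$ lies in $Z\cap L_{j+1}$. Write $\pi_t(\lambda)=1+\lambda\psi_t(\lambda)$. Then $w=F+Jp$ with $p=P\psi_t(A)F$, and
$$p/d\to P_*\psi_0(A_*)b=-h(b).$$
Since $w=\Pi w$, Lemma 3.1 gives $w/d^2\to-z(b)$. As $w-F\in AL_j$,
$$\rho_j/d^2=\operatorname{dist}(w/d^2,AL_j)\to\operatorname{dist}(z(b),C(b))>c.$$
Hence $m(u,\eta)>j$ for small $t$, and $K(u,\eta)$ contains the nonzero vector $Pw$. But $\|JPw\|=\|(A-A_*)w\|=o(\|Pw\|)$, a contradiction. □

The subspace $C(b)$ in (2.2) matters for nonsymmetric problems. For instance, take $P=I$ and
$$F(u)=(u_1-u_3,\ 2u_2-2u_3,\ 0)+(u_1-u_3)^2(1,1,1),$$
where subscripts denote coordinates. At the origin, $R$ is the first coordinate plane and $z(b)=b_1^2(1,1,1)$. The threshold is $\sqrt2$, attained at $b=(1,0,0)$. Replacing $C(b)$ by $R$ would give $1$, and replacing it by $\{0\}$ would give $\sqrt3$.

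Finally, the constant in (4.2) cannot be lowered in general, even when every $J_n$ is nonsingular.

**Example:** Let $P=I$ and $F(x,y)=(y^2,(7+x^2)y)$. The roots $(\pm1,0)$ are K-regular, with $J_*=\operatorname{diag}(0,8)$ and $c_*=1/64$. For $x=\pm1$ and $y\ne0$,
$$F=\begin{pmatrix}y^2\\8y\end{pmatrix},\qquad J=\begin{pmatrix}0&2y\\2xy&8\end{pmatrix},\qquad\rho_1=\frac{|\det[F,JF]|}{\|JF\|}=\Big(\frac1{64}+O(y^2)\Big)\|F\|^2.$$
Take $\eta_n=c\|F_n\|$ with $c<1/64$, and start at $(1,y_1)$ with $y_1>0$ small. GMRES takes two steps and returns the Newton step $(-2x,-y/2)$. This step reduces $f$ by a factor of at least four. If $\alpha_1\le3/4$, the radii $\tau_n=3$ therefore satisfy Step 3 at every iteration, and
$$u_n=\big((-1)^{n-1},\,2^{1-n}y_1\big).$$
Both limit points are K-regular roots, yet the sequence does not converge and the residual decreases only linearly. For $c>1/64$ and $y_1$ small, Theorem 4.3(iii) shows that the iteration either stops at a root or converges quadratically.

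## 6 Conclusion

The trust region theorem of Brown and Saad extends to nonisolated solutions that satisfy an error bound and the index condition (R2), provided the Krylov iteration stops as soon as its tolerance is met and the forcing terms satisfy (4.2). Quadratic convergence is retained, and the constant (2.2) is sharp in the senses described in Section 5.

We have not settled the borderline case $c=c_*$. The proof of Theorem 3.2 uses compactness and does not estimate the size of the neighborhood. Restarted iterations and finite-difference products are not covered.

## Appendix

The argument that confines the iterates to a ball is modelled on that of Eisenstat and Walker [7].

**Proof of Theorem 4.3:** We prove (ii) first, and deduce the other parts from its proof.

*Proof of (ii).* There are $\mu,\varrho>0$ such that
$$\sigma_n\ge\mu\quad\text{for all large }n\text{ with }\|u_n-u_*\|<\varrho. \tag{A.1}$$
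If $J_*$ is nonsingular, this follows by continuity. Otherwise apply Theorem 3.2 with $c$ strictly between the two sides of (4.2). The rest of the proof uses only (A.1).

On the ball of radius $2\varrho$ about $u_*$, let $\beta$ bound $\|J\|$ and let $\Lambda$ be a Lipschitz constant for $J$. Put $a=\omega\mu^3/(2\beta^2)$. For the indices in (A.1), Lemma 4.2 gives
$$\operatorname{pred}_n(\tau)\ge a\|F_n\|\,\|p_n(\tau)\|. \tag{A.2}$$
The norms $\|F_n\|$ decrease to a limit $\phi\ge0$, and for the same indices
$$\|F_n\|-\|F_{n+1}\|\ge\frac{\operatorname{ared}_n(\tau_n)}{\|F_n\|}\ge\alpha_1a\|p_n\|. \tag{A.3}$$

Since $u_*$ is a limit point, there is an arbitrarily large $k$ with
$$\|u_k-u_*\|+\frac{\|F_k\|-\phi}{\alpha_1a}<\varrho.$$
By induction and (A.3), all later iterates stay within distance $\varrho$ of $u_*$, and $\sum\|p_n\|<\infty$. Thus the sequence converges, and its limit is $u_*$.

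We next show that $\phi=0$. Let $n\ge k$, $\tau\le\varrho$ and $p=p_n(\tau)$. Then $F(u_n+p)=F_n+J_np+e$ with $\|e\|\le\frac12\Lambda\|p\|^2$. Using $\|F_n+J_np\|\le\|F_n\|$ and $\|p\|\le\|F_n\|/\mu$, we get
$$\operatorname{pred}_n(\tau)-\operatorname{ared}_n(\tau)\le\|F_n\|\,\|e\|+\tfrac12\|e\|^2\le\Big(\frac\Lambda2+\frac{\Lambda^2\varrho}{8\mu}\Big)\|F_n\|\,\|p\|^2.$$
By (A.2), there is $\delta>0$ such that $q_n(\tau)\ge\alpha_2$ for all $n\ge k$ and $\tau\le\delta$.

For $n>k$, alternative (b) of Step 3 therefore implies $\tau_n>\gamma_1\delta$. Alternative (a) implies $\tau_n\ge\|p_{n-1}\|$. Since $p_n\to0$, in either case
$$\tau_n\ge\|p_{n-1}\|\quad\text{for all large }n. \tag{A.4}$$
The positive numbers $\|p_n\|$ tend to zero, so $\|p_n\|<\|p_{n-1}\|$ infinitely often. At all large indices of this kind, (A.4) gives $\|p_n\|<\tau_n$, and hence $p_n=s_n$. Then (4.1) gives $\omega\|F_n\|\le\beta\|p_n\|$. It follows that $\phi=0$ and $F(u_*)=0$. Summing (A.3), we also obtain
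$$\frac{\|F_n\|}{\beta}\le\|u_n-u_*\|\le\frac{\|F_n\|}{\alpha_1a}\qquad(n\ge k). \tag{A.5}$$

Now suppose that $\eta_n\to0$. If $n$ is large and $p_n=s_n$, then
$$\|F_{n+1}\|\le\eta_n\|F_n\|+\frac{\Lambda}{2\mu^2}\|F_n\|^2\le\frac{\omega\mu}{\beta}\|F_n\|. \tag{A.6}$$
By (4.1) and (A.4),
$$\|s_{n+1}\|\le\frac{\|F_{n+1}\|}{\mu}\le\frac{\omega\|F_n\|}{\beta}\le\|s_n\|\le\tau_{n+1},$$
so $p_{n+1}=s_{n+1}$ as well. Full steps occur infinitely often, and hence at every large $n$. The estimate (4.3) follows from (A.5) and the first inequality in (A.6).

*Proof of (iii).* Take $\mu$ from Theorem 3.2. Choose $\varrho$ so that the closed ball of radius $\varrho$ about $u_*$ lies in $U$ and in the neighborhood of that theorem, and so that $c\|F\|\le\eta_{\max}$ on it. With $a$ as above, put
$$U'=\Big\{u:\ \|u-u_*\|+\frac{\|F(u)\|}{\alpha_1a}<\varrho\Big\}.$$
At any iterate in this ball with $F_n\neq0$, Theorem 3.2 bounds the number of inner steps and gives $\sigma_n\ge\mu$. Thus (A.3) holds there.

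If $u_k\in U'$, induction shows that all later iterates remain in the ball and that their path has finite length. An infinite sequence therefore converges to a point of $U$, with $\sigma_n\ge\mu$ for all $n\ge k$. So (A.1) holds at its limit, and the proof of (ii) applies.

*Proof of (i).* Let $\kappa_n\le M$. Since $\|g_n\|\le\|J_n\|\,\|F_n\|$, Lemma 4.2 gives
$$f_n-f_{n+1}\ge a'\|g_n\|\,\|p_n\|,\qquad a'=\frac{\alpha_1\omega}{2M^3}. \tag{A.7}$$
Suppose that $\|g_k\|\ge2\epsilon>0$ for infinitely many $k$. Choose $\varrho>0$ so that $g$ changes by at most $\epsilon$ over distances up to $\varrho$. Then choose such a $k$ with $f_k-\lim f_n<a'\epsilon\varrho$.

By induction and (A.7), all later iterates lie within distance $\varrho$ of $u_k$, and $\sum\|p_n\|<\infty$. They converge to a point $u_*$ with $\|g(u_*)\|\ge\epsilon$. In particular $J_*\ne0$, so $\sigma_n\ge\|J_n\|/M$ is bounded away from zero for large $n$. Thus (A.1) holds, and the proof of (ii) gives $F(u_*)=0$. This contradicts $g(u_*)\ne0$. □
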